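# Proximal Decomposition with Definable Self-Concordant Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonlinear proximal decomposition method of Kyono and Fukushima when its Bregman function is replaced by a self-concordant barrier. Boundary solutions are then at infinite distance from the iterates, and the usual convergence argument is unavailable. We consider a linear objective, linear coupling constraints, and a barrier that is definable in an o-minimal structure. This covers linear, second-order cone, semidefinite, exponential cone and power cone programs. Whenever a saddle point exists, we prove that the primal iterates converge to a relative interior point of the solution set. If Slater's condition holds, the multipliers converge to a relative interior point of the multiplier set, and the iterates are asymptotic to a central path. If it fails, the multipliers diverge exactly like $\sqrt{\log k}$, in a direction that certifies the failure. Without definability, the multipliers need not converge even under Slater's condition.

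**Key Words.** Proximal decomposition method, self-concordant barrier, central path, facial reduction, o-minimal structure.

## 1 Introduction

Let $S\subseteq\Re^n$ be a nonempty open convex set with closure $\bar S$. We consider the convex programming problem

$$\text{(P)}\qquad \min\ \langle q,x\rangle\quad\text{s.t.}\quad Ax=b,\quad x\in\bar S,$$

where $A$ is an $m\times n$ matrix of rank $m\ge1$. Typically $S$ is a product of simple sets that are coupled only through $Ax=b$. A separable convex objective is brought to this form by passing to epigraphs. The Lagrangian is $L(x,y)=\langle q,x\rangle+\langle y,Ax-b\rangle$ on $\bar S\times\Re^m$. Its saddle points form the product of the solution set $X^*$ and the set $Y^*$ of Lagrange multipliers.

*Slater's condition* requires that $Ax=b$ for some $x\in S$. Since $AS$ is open and convex, it fails exactly when the cone

$$R=\{d\in\Re^m\mid \langle d,Ax-b\rangle\ge0\ \text{ for all }x\in\bar S\}$$

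differs from $\{0\}$. For a feasible problem, a nonzero $d\in R$ exposes a proper face of $\bar S$ that contains the feasible set. Finding such a vector is one step of facial reduction [3].

For a differentiable convex function $\varphi$ on $S$, let $D_\varphi(z,x)=\varphi(z)-\varphi(x)-\langle\nabla\varphi(x),z-x\rangle$. We study the iterative scheme

$$\begin{aligned}
p^{k+1}&=y^k+c_k(Ax^k-b),\\
x^{k+1}&\simeq\arg\min_x\Big\{L(x,p^{k+1})+\frac1{c_k}D_\varphi(x,x^k)\Big\},\\
y^{k+1}&=y^k+c_k(Ax^{k+1}-b).
\end{aligned}\tag{1}$$

For quadratic $\varphi$ this is the *predictor corrector proximal multiplier method* (PCPMM) of Chen and Teboulle [5]. Kyono and Fukushima [14] took for $\varphi$ a boundary coercive Bregman function plus a quadratic. In their method, the NPCPMM, the subproblems decompose and are also unconstrained. For a constant step size, eliminating $y^k$ turns (1) into the Bregman primal-dual method of Chambolle and Pock [4].

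The analysis in [14] rests on the quantity $D_\varphi(x^*,x^k)+\frac12\|y^k-y^*\|^2$, so the kernel must be finite on the boundary. The axioms of a Bregman function also restrict the geometry: Pauwels [18] proved that a compact set carrying a Legendre Bregman function is a polytope. The standard way of removing a general convex constraint is a self-concordant barrier [17], such as $-\log\det X$. For such a kernel, however, $D_\varphi(x^*,x^k)=+\infty$ at every boundary solution.

Several results concern kernels of this kind.

- If $Ax=b$ is kept in the subproblems, the Bregman proximal iterates lie on a central path [11]. Convergence of central paths can be obtained from o-minimality [10]. That method does not decompose.
- Jiang and Vandenberghe [12] used a barrier kernel in a primal-dual method for sparse semidefinite programs. They applied it to the centering problem, whose solution is interior. The theorems on convergence of the whole sequence in [13] and [15] assume a solution in the domain of the kernel.
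- De Marchi, Malitsky and Taylor [7] obtain complexity bounds for mirror descent methods with logarithmic barriers. Chen, Fan and So [6] prove iterate convergence of primal methods for separable kernels, chiefly those with closed domain.
- Other methods use specially designed distances, such as the logarithmic-quadratic one [1]. The result closest to ours is that of Ding and Yang [8] for a triangular log-determinant method for semidefinite programs. With a small shift, their method selects a maximally complementary solution whenever a saddle point exists. Without the shift, it converges linearly under strict complementarity.

In this paper we keep the scheme (1) and allow any self-concordant barrier that is definable in an o-minimal structure. Provided that a saddle point exists, we prove the following.

- The sequence $\{x^k\}$ converges to a point of $\operatorname{ri}X^*$.
- Under Slater's condition, $\{y^k\}$ converges to a point of $\operatorname{ri}Y^*$. Moreover, the distance from $x^k$ to a central path tends to zero in the local norm of the kernel, although the method never solves a linear system involving $A$.
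- Without Slater's condition, $y^k/\sqrt{\log k}$ converges to a nonzero point of $\operatorname{ri}R$.

No uniqueness, strict complementarity or error bound is assumed, and $X^*$ may be unbounded.

The proof uses the fact that the accumulated multipliers move like a particle in a time-dependent convex potential well; see [2] for a related Hamiltonian view of games. Definability forces the well to expand by asymptotically linear maps, and a particle in an expanding well loses energy. We make this precise with two devices borrowed from classical mechanics, comoving coordinates and the virial identity.

Section 2 collects facts on barriers and definable functions. Section 3 states the algorithm, Section 4 proves convergence, and Section 5 discusses what remains open.

## 2 Preliminaries

**Definition 1 (Self-concordant barrier)** *A convex $C^3$ function $\phi:S\to\Re$ is self-concordant if it tends to $+\infty$ at every boundary point of $S$ and $|D^3\phi(x)[h,h,h]|\le2\|h\|_x^3$, where $\|h\|_x=\langle\nabla^2\phi(x)h,h\rangle^{1/2}$. It is a $\nu$-self-concordant barrier if, in addition, $\langle\nabla\phi(x),h\rangle^2\le\nu\|h\|_x^2$.*

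Let $\omega(s)=s-\log(1+s)$, and let $\|\cdot\|_x^*$ be the dual norm of $\|\cdot\|_x$. We use the following standard facts; see [16, Sections 4.1 and 4.2] and [17, Chapter 2]. Here $\phi$ is self-concordant, $x\in S$ and $s=\|h\|_x$. In (S2) and (S3) the Hessian is assumed to be positive definite.

**(S1)** If $x+h\in S$, then $D_\phi(x+h,x)\ge\omega(s)$ and $\langle\nabla\phi(x+h)-\nabla\phi(x),h\rangle\ge s^2/(1+s)$.

**(S2)** If $s<1$, then $x+h\in S$, $D_\phi(x+h,x)\le\omega(-s)$, and
$$\|\nabla\phi(x+h)-\nabla\phi(x)\|_x^*\le\frac s{1-s},\qquad (1-s)\|\cdot\|_x\le\|\cdot\|_{x+h}\le\frac{\|\cdot\|_x}{1-s}.$$

**(S3)** The conjugate $\phi^*$ is self-concordant, $\nabla\phi^*=(\nabla\phi)^{-1}$, and the local norm of $\phi^*$ at $\nabla\phi(x)$ is $\|\cdot\|_x^*$.

**(S4)** If $\phi$ is a $\nu$-self-concordant barrier, then $\langle\nabla\phi(x),z-x\rangle\le\nu$ for all $z\in\bar S$.

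Following [14], we add a quadratic term and use the kernel

$$\varphi(x)=F(x)+\frac\mu2\|x\|^2,\tag{2}$$

where $F$ is a $\nu$-self-concordant barrier on $S$ and $\mu>0$. If $S$ is bounded, $\mu=0$ is also allowed. In both cases $\varphi$ is self-concordant and $\nabla^2\varphi\succeq\sigma I$ for some $\sigma>0$, so $\varphi^*$ is finite on $\Re^n$. From now on, $\|\cdot\|_x$ is the local norm of $\varphi$.

**Lemma 1** *Let $x\in S$.*

*(i) For all $z\in\bar S$, $\ \|z-x\|_x\le2\nu+2+\langle\nabla F(x),x-z\rangle+\sqrt\mu\,\|z-x\|$.*

*(ii) If $\langle v,z\rangle\ge0$ for all $z\in\bar S$, then $\|v\|_x^*\le\langle v,x\rangle$.*

**Proof** Let $h=(z-x)/2$ and $s=\langle\nabla^2F(x)h,h\rangle^{1/2}$. By (S4) at $x+h$ and (S1),
$$\nu\ge\langle\nabla F(x+h),h\rangle\ge\langle\nabla F(x),h\rangle+s-1.$$
Since $\|z-x\|_x\le2s+\sqrt\mu\|z-x\|$, this proves (i). For (ii), note that (S2) gives $\langle v,x-h\rangle\ge0$ whenever $\|h\|_x<1$. ∎

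**Definition 2 (Definability)** *An o-minimal structure is a family of subsets of the spaces $\Re^j$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose members in $\Re$ are finite unions of points and intervals. We fix one that contains the graph of the exponential function. Its members, and the maps whose graphs belong to it, are called definable.*

Such structures exist by Wilkie's theorem [20]. The usual barriers of the nonnegative orthant and of the second-order, semidefinite, exponential and power cones are definable.

We need the following facts [9]. Conjugates, derivatives and unique minimizers of definable functions are definable. A definable family of nonempty sets has a definable selection. A definable function of one variable $t$ is of class $C^3$ for large $t$ and has a limit in $[-\infty,+\infty]$.

Throughout, $\tau=\log t$, a dot denotes $d/dt$, and asymptotic notation refers to $t\to\infty$ or $k\to\infty$. The letter $C$ denotes constants that may change from line to line. The next lemma is applied entrywise to vectors and matrices.

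**Lemma 2** *Let $f$ and $g$ be definable, with $\dot g\ne0$ and with $g\to0$ or $g\to\infty$. If $f=O(g)$, then $f/g$ and $\dot f/\dot g$ converge to the same finite limit. In particular:*

*(i) if $f$ is bounded, then $t\dot f=o(1/\tau)$;*

*(ii) if $1\le f\le C\tau$, then $t\dot f=o(f)$.*

**Proof** Both limits exist by definability, and they agree by l'Hôpital's rule. For (i), take $g=\log\tau$. For (ii), compare $\log f$ with $g=\tau$. ∎

## 3 Algorithm

We call the following method the *barrier predictor corrector proximal multiplier method* (BPCPMM).

**Algorithm BPCPMM**

**Step 0:** Choose $\varphi$ as in (2), a point $(x^0,y^0)\in S\times\Re^m$, and $\varepsilon\in(0,\bar c\,]$, where $\bar c=\sqrt\sigma/\|A\|$. Set $\theta^0=\nabla\varphi(x^0)$ and $k:=0$.

**Step 1:** Choose $c_k\in[\varepsilon,\bar c\,]$ and $a_k\in[0,\frac12]$, and set
$$p^{k+1}=y^k+c_k(Ax^k-b).$$

**Step 2:** Set $\theta^{k+1}=\theta^k-c_k(q+A^Tp^{k+1})$, and find $x^{k+1}\in S$ such that
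$$\|\nabla\varphi(x^{k+1})-\theta^{k+1}\|^*_{x^{k+1}}\le a_k.\tag{3}$$

**Step 3:** Set $y^{k+1}=y^k+c_k(Ax^{k+1}-b)$, increase $k$ by one, and return to Step 1.

For $a_k=0$ this is (1) with exact minimization. In general, Step 2 minimizes the self-concordant function $\varphi-\langle\theta^{k+1},\cdot\rangle$ until its Newton decrement is at most $a_k$. This test replaces the $\epsilon$-subgradient criterion of [14].

If $S$ is a product and $F$ is a sum of barriers of the factors, Step 2 splits into independent problems. For $F(x)=-\sum_i\log x_i$ its exact solution is $x_i=(\theta_i+\sqrt{\theta_i^2+4\mu})/(2\mu)$. For $F=-\log\det$, the same formula is applied to eigenvalues.

## 4 Convergence Analysis

We make the following assumptions.

**(A1)** The Lagrangian has a saddle point $(x^*,y^*)$.

**(A2)** The barrier $F$ is definable.

**(A3)** $a_k=O(k^{-2})$.

Translate $x$ by $x^*$, translate $y$ and $p$ by $y^*$, and replace $q$ by $q+A^Ty^*$. The kernel keeps the form (2) up to an affine term, whose removal only shifts all $\theta^k$ by a constant. We may therefore assume that

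$$x^*=0,\qquad y^*=0,\qquad b=0,\qquad \langle q,z\rangle\ge0\ \text{ for all }z\in\bar S.\tag{4}$$

Then $X^*=\{z\in\bar S\mid Az=0,\ \langle q,z\rangle=0\}$ and $Y^*=\{y\mid\langle q+A^Ty,z\rangle\ge0\text{ for all }z\in\bar S\}$. Put

$$t_k=\sum_{j<k}c_j,\qquad u^k=\sum_{j<k}c_jp^{j+1},\qquad \hat x^k=\nabla\varphi^*(\theta^k),\qquad r^k=A\hat x^k .$$

Thus $\theta^k=\theta^0-t_kq-A^Tu^k$ and $\varepsilon k\le t_k\le\bar ck$. In statements about the iterates, $\tau$ means $\log t_k=\log k+O(1)$. By (3) and (S2) applied to $\varphi^*$, we have $\|\hat x^{k+1}-x^{k+1}\|_{x^{k+1}}\le2a_k$. Hence

$$p^{k+1}=y^k+c_kr^k+O(k^{-2}),\qquad y^{k+1}=y^k+c_kr^{k+1}+O(k^{-2}).\tag{5}$$

By (S4) with $z=0$, the derivative of $t\mapsto F(x^0/t)$ is at most $\nu/t$. The Fenchel inequality at the point $x^0/t$ therefore gives

$$\varphi^*(\theta^0-tq-A^Tu)\ge-\nu\tau-C(1+\|u\|/t)\qquad(t\ge1,\ u\in\Re^m).\tag{6}$$

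We begin with rough bounds on the iterates.

**Lemma 3** *We have*
$$\varphi^*(\theta^{k+1})-\varphi^*(\theta^k)\le-c_k\langle q+A^Ty^k,\hat x^{k+1}\rangle-\frac{c_k^2}2\big(\|r^k\|^2+\|r^{k+1}\|^2\big)+O(k^{-2})\|r^{k+1}\|.\tag{7}$$
*Moreover, $y^k$, $r^k$ and $u^k/t_k$ are $O(\sqrt\tau)$, $\ \varphi^*(\theta^k)\le C\tau$, and the sequence*
$$n_k=k^{-3/4}\big(\|r^k\|+\|r^{k+1}\|+1/k\big)$$
*is summable.*

**Proof** The left side of (7) equals $\langle\theta^{k+1}-\theta^k,\hat x^{k+1}\rangle-D_\varphi(\hat x^{k+1},\hat x^k)$. Since $c_k\le\bar c$, we have $D_\varphi(\hat x^{k+1},\hat x^k)\ge\frac12c_k^2\|r^{k+1}-r^k\|^2$. Substituting Step 2 and (5) gives (7).

Let $M_k=1+\max_{j\le k}\|y^j\|$. By (5), $\|r^k\|\le CM_k$ and $\|u^k\|\le Ct_kM_k$. Also
$$\tfrac12\|y^{k+1}\|^2-\tfrac12\|y^k\|^2=c_k\langle y^k,r^{k+1}\rangle+\tfrac12c_k^2\|r^{k+1}\|^2+O(k^{-2})M_{k+1}.$$
Add this to (7), use (4), and sum over the iterations to get
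$$\varphi^*(\theta^k)+\frac12\|y^k\|^2+\frac{\varepsilon^2}2\sum_{j<k}\|r^j\|^2\le CM_k.$$
Together with (6), this yields $M_k^2\le C(\tau+M_k)$. Hence $M_k=O(\sqrt\tau)$ and $\sum_{j<k}\|r^j\|^2=O(\tau)$. By the Cauchy–Schwarz inequality, the sum of $k^{-3/4}\|r^k\|$ over $2^i\le k<2^{i+1}$ is $O(2^{-i/4}\sqrt i)$. So $\{n_k\}$ is summable. ∎

Without Slater's condition there is no central path, so we compare the iterates with a regularized one. For $t>1$, define

$$u(t)=\arg\min_u\Big\{\varphi^*(\theta^0-tq-A^Tu)+\frac{\|u\|^2}{4t^2\tau}\Big\},$$
$$\theta(t)=\theta^0-tq-A^Tu(t),\qquad x(t)=\nabla\varphi^*(\theta(t)),\qquad r(t)=Ax(t).$$

These curves are definable, and the optimality condition reads $r(t)=u(t)/(2t^2\tau)$. The weight of the regularization is chosen so that $r$ and $\ddot u$ have the same expansion in (9) below.

**Lemma 4** *The limits $\bar x=\lim x(t)$ and $d=\lim u(t)/(t\sqrt\tau)$ exist, $\bar x\in X^*$, and $\langle q,x(t)\rangle=O(1/t)$. For all $z\in\bar S$,*
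$$\|z-x(t)\|_{x(t)}\le C(1+\|z\|)+\langle tq+A^Tu(t),z\rangle,\tag{8}$$
*with $C$ independent of $z$ and $t$. Furthermore,*
$$\dot u=\sqrt\tau\,(d+o(1)),\qquad \ddot u=\frac{d+o(1)}{2t\sqrt\tau},\qquad r=\frac{d+o(1)}{2t\sqrt\tau},\tag{9}$$
$$\dot r=O(t^{-2}),\quad\ddot r=O(t^{-3}),\quad\varphi^*(\theta(t))=O(\tau),\quad\frac{d^2}{dt^2}\varphi^*(\theta(t))=O(t^{-2}).\tag{10}$$

**Proof** Write $x=x(t)$. By (S4) with $z=0$,
$$\mu\|x\|^2-\nu\le\langle\theta(t),x\rangle=\langle\theta^0,x\rangle-t\langle q,x\rangle-\frac{\|u(t)\|^2}{2t^2\tau}.$$
The two subtracted terms are nonnegative. Since $\mu>0$ or $S$ is bounded, $x(t)$ is bounded. Hence $\langle\theta(t),x\rangle$, $t\langle q,x\rangle$ and $u(t)/(t\sqrt\tau)$ are bounded as well. The limits exist by definability, and $\bar x\in X^*$ because $r(t)\to0$ and $\langle q,x(t)\rangle\to0$. Lemma 1(i), with $\nabla F(x)=\theta(t)-\mu x$, gives (8).

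Apply Lemma 2 to $u$ with $g=t\sqrt\tau$, and then to $\dot u$ with $\dot g$. This gives (9). By (6), the definition of $u(t)$, and (4),
$$-C\tau\le\varphi^*(\theta(t))\le\varphi^*(\theta^0-tq)\le\varphi^*(\theta^0).$$
Since also $r=O(1/t)$, repeated use of Lemma 2 gives (10). ∎

We next introduce coordinates that move with the potential well. By definable selection, write

$$A\,\nabla^2\varphi(x(t))^{-1}A^T=Q(t)\operatorname{diag}\big(\ell_i(t)^{-2}\big)Q(t)^T,$$

where $Q$ is orthogonal, $\ell_i>0$, and both are definable. Applying (8) to the points of a small ball around $x^0$ shows that $\nabla^2\varphi(x(t))\preceq C(t+\|u(t)\|)^2I$. Since $A$ has rank $m$ and $\nabla^2\varphi\succeq\sigma I$,

$$1/C\le\ell_i(t)\le C(t+\|u(t)\|)=O(t\sqrt\tau).\tag{11}$$

Thus $\gamma_i=\lim(\log\ell_i)/\tau$ lies in $[0,1]$. Let $\Pi(t)$ be the orthogonal projector onto the span of those columns of $Q(t)$ for which $\gamma_i=0$. Define

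$$B(t)=Q(t)\operatorname{diag}(\ell_i(t)),\qquad\Gamma(t)=t\dot B(t)B(t)^{-1}+\Pi(t).$$

The first term of $\Gamma$ measures the expansion of the well. The second supplies friction in the directions with $\gamma_i=0$, at a cost that will be absorbed by the summable sequence $\{n_k\}$.

**Lemma 5** *The matrix $\Gamma(t)$ converges to a symmetric matrix $\Gamma_\infty$ with eigenvalues in $(0,1]$. Both $\Gamma-\Gamma^T$ and $t\dot\Gamma$ are $o(1/\tau)$. Moreover,*
$$B^{-1}=O(1),\quad\ddot B=O(1/t),\quad \Gamma B/t=\dot B+O(t^{-7/8}),\quad(I-\Gamma)B/t=O(\tau^{-1/2}).$$

**Proof** We have $t\dot BB^{-1}=t\dot QQ^T+Q\operatorname{diag}(t\dot\ell_i/\ell_i)Q^T$. The matrix $Q$ converges, and Lemma 2 gives $t\dot Q=o(1/\tau)$ and $t\dot\ell_i/\ell_i\to\gamma_i$. This proves the assertions on $\Gamma_\infty$ and $\Gamma-\Gamma^T$. Lemma 2(i) then gives $t\dot\Gamma=o(1/\tau)$.

The bounds on $B^{-1}$ and $\ddot B$ follow from (11) and Lemma 2. The third estimate holds because $\Pi B=O(t^{1/8})$. Finally,
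$$(I-\Gamma)B/t=-t\frac{d}{dt}(B/t)-\Pi B/t,$$
and Lemma 2 applies to $B/t=O(\sqrt\tau)$. ∎

In the new coordinates, the potential is

$$U(t,\zeta)=\varphi^*\big(\theta(t)-A^TB(t)\zeta\big)-\varphi^*(\theta(t))+\langle r(t),B(t)\zeta\rangle .$$

It is convex in $\zeta$ and equals $D_{\varphi^*}(\theta(t)-A^TB(t)\zeta,\theta(t))$. Put

$$P(t,\zeta)=\langle\nabla_\zeta U(t,\zeta),\zeta\rangle,\qquad e(t,\zeta)=t\,\partial_tU(t,\zeta).$$

Since $\|A^TB(t)\zeta\|^*_{x(t)}=\|\zeta\|$, facts (S1)–(S3) give

$$U\ge\omega(\|\zeta\|),\qquad\text{and}\qquad U\le\omega(-\|\zeta\|)\ \text{ if }\|\zeta\|<1.\tag{12}$$

By convexity, $\langle\nabla_\zeta U(t,\zeta),\zeta'\rangle\le P(t,\zeta)-U(t,\zeta)+U(t,\zeta')$. Taking $\zeta'=0$ and $\|\zeta'\|=\frac12$, and using (12), we obtain

$$0\le U\le P,\qquad\|\nabla_\zeta U\|\le2P+1,\qquad\|\zeta\|\le2U+1.\tag{13}$$

The next lemma says that $U$ is asymptotically independent of time. It is essential that this holds up to the level $C\log t$, because Lemma 3 gives no better bound on the iterates.

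**Lemma 6** *(i) For each $C_0>0$, we have $|e|\le o(1)(1+P)$ uniformly on $\{\zeta\mid U(t,\zeta)\le C_0\tau\}$.*

*(ii) We have $e=o(1/\tau)$ uniformly on $\{\zeta\mid\|\zeta\|\le\frac12\}$.*

**Proof** Suppose that (i) fails. Then, for some $\beta>0$, the set of $t$ admitting a $\zeta$ with $U\le C_0\tau$ and $|e|>\beta(1+P)$ is unbounded. This set is definable, so it contains a half-line, on which we select such a $\zeta(t)$ definably. With $w(t)=U(t,\zeta(t))$, the chain rule gives

$$e(t,\zeta(t))=t\dot w-\langle\nabla_\zeta U,t\dot\zeta\rangle.\tag{14}$$

By Lemma 2(ii), $t\dot w=o(1+w)=o(1+P)$. Write $\zeta=\rho v$ with $\rho=1+\|\zeta\|$. Then $v$ is bounded, and $1\le\rho\le C\tau$ by (13). Therefore
$$t\dot\zeta=(t\dot\rho/\rho)\,\zeta+\rho\,t\dot v,$$
where the scalar $t\dot\rho/\rho$ tends to zero by Lemma 2(ii), and $\rho\,t\dot v\to0$ by Lemma 2(i). By (13), the last term of (14) is $o(1+P)$. This is a contradiction.

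If (ii) fails, we obtain in the same way a definable curve with $\|\zeta(t)\|\le\frac12$ and $|e|>\beta/\tau$. By (12) and convexity, $w$ and $\nabla_\zeta U$ are bounded along it. Then (14) and Lemma 2(i) give $e=o(1/\tau)$, again a contradiction. ∎

We now measure the deviation of the iterates from the path. Let $h_k=c_k/t_{k+1}$, which lies between two positive multiples of $1/k$, and let $\Gamma_k=\Gamma(t_k)$. Define the positions and velocities

$$\delta^k=u^k-u(t_k),\qquad\xi^k=\delta^k/t_k,\qquad\zeta^k=B(t_k)^{-1}\delta^k,$$
$$\eta^k=y^k-\dot u(t_k),\qquad\psi^k=\eta^k-\xi^k,\qquad\pi^k=\eta^k-\Gamma_k\xi^k,$$

and put $g^k=r(t_k)-r^k$. Let $U_k$, $P_k$, $e_k$ be the values of $U$, $P$, $e$ at $(t_k,\zeta^k)$. Since $\theta^k=\theta(t_k)-A^T\delta^k$, the definition of $U$ gives

$$\begin{aligned}
U_k&=\varphi^*(\theta^k)-\varphi^*(\theta(t_k))+\langle r(t_k),\delta^k\rangle=D_\varphi(x(t_k),\hat x^k),\\
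P_k&=\langle g^k,\delta^k\rangle,\\
e_k/t_k&=\langle\dot\theta(t_k),\hat x^k-x(t_k)\rangle+\langle\dot r(t_k),\delta^k\rangle+\langle g^k,\dot B(t_k)\zeta^k\rangle.
\end{aligned}\tag{15}$$

By Lemmas 3 and 4, the vectors $\xi^k,\eta^k,\psi^k,\pi^k$ are $O(\sqrt\tau)$, and $\|g^k\|\le\|r^k\|+C/k$. Also $U_k=O(\tau)$, so $\zeta^k=O(\tau)$ by (13). Lemma 5 then yields

$$\dot B(t_k)\zeta^k=\Gamma_k\xi^k+O(k^{-3/4}),\qquad\|\pi^k-\psi^k\|\le C\|\zeta^k\|/\sqrt\tau.\tag{16}$$

From (5) and (9) we obtain the equations of motion

$$\begin{aligned}
\delta^{k+1}-\delta^k&=c_k\eta^k+c_k^2r^k+O(1/k),\\
\xi^{k+1}-\xi^k&=h_k\{\psi^k+O(\|r^k\|+1/k)\},\\
\eta^{k+1}-\eta^k&=-c_kg^{k+1}+h_k\,o(\tau^{-1/2}).
\end{aligned}\tag{17}$$

Since $\Gamma_{k+1}-\Gamma_k=h_k\,o(1/\tau)$, it follows that

$$\Gamma_{k+1}\xi^{k+1}-\Gamma_k\xi^k=h_k\{\Gamma_k\psi^k+O(\|r^k\|)+o(\tau^{-1/2})\}.\tag{18}$$

Our substitute for the distance to a solution is the energy

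$$K_k=U_k+\tfrac12\|\pi^k\|^2.$$

The next three propositions show that it tends to zero.

**Proposition 1** *We have*
$$K_{k+1}-K_k\le h_k\big\{e_{k+1}-\langle\Gamma_k\psi^k,\pi^k\rangle+o(\tau^{-1/2})\|\pi^k\|\big\}+O(n_k).\tag{19}$$

**Proof** Let $t=t_{k+1}$. By (9), $-(q+A^Ty^k)=\dot\theta(t)-A^T(\eta^k+O(1/k))$. Also $\|r^{k+1}\|^2=\|g^{k+1}\|^2+O(n_k)$. Hence (7) gives
$$\varphi^*(\theta^{k+1})-\varphi^*(\theta^k)\le c_k\langle\dot\theta(t),\hat x^{k+1}\rangle-c_k\langle r^{k+1},\eta^k\rangle-\tfrac12c_k^2\|g^{k+1}\|^2+O(n_k).$$
By (10) and (17),
$$\varphi^*(\theta(t))-\varphi^*(\theta(t_k))=c_k\langle\dot\theta(t),x(t)\rangle+O(n_k),$$
$$\langle r(t),\delta^{k+1}\rangle-\langle r(t_k),\delta^k\rangle=c_k\langle r(t),\eta^k\rangle+c_k\langle\dot r(t),\delta^{k+1}\rangle+O(n_k).$$
Combining these three relations with (15), we get
$$U_{k+1}-U_k\le h_ke_{k+1}+c_k\langle g^{k+1},\eta^k-\dot B(t)\zeta^{k+1}\rangle-\tfrac12c_k^2\|g^{k+1}\|^2+O(n_k).$$
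By (16) and (18), $\eta^k-\dot B(t)\zeta^{k+1}=\pi^k+O(k^{-3/4})$. Thus

$$U_{k+1}-U_k\le h_ke_{k+1}+c_k\langle g^{k+1},\pi^k\rangle-\tfrac12c_k^2\|g^{k+1}\|^2+O(n_k).\tag{20}$$

On the other hand, (17) and (18) give
$$\pi^{k+1}=\pi^k-c_kg^{k+1}-h_k\{\Gamma_k\psi^k+O(\|r^k\|)+o(\tau^{-1/2})\}.$$
The vector in braces is $O(\sqrt\tau)$. Taking squared norms, we find
$$\begin{aligned}\tfrac12\|\pi^{k+1}\|^2-\tfrac12\|\pi^k\|^2={}&-c_k\langle g^{k+1},\pi^k\rangle+\tfrac12c_k^2\|g^{k+1}\|^2\\&-h_k\langle\Gamma_k\psi^k+o(\tau^{-1/2}),\pi^k\rangle+O(n_k).\end{aligned}$$
Adding this to (20) proves (19). ∎

Inequality (19) contains friction on the velocity only. A virial term converts this into a loss of potential energy.

**Proposition 2** *We have $\displaystyle\sum_{j\le k}\frac{U_j+\|\psi^j\|^2}{j}=o(\log k)$, where the sum starts at a fixed large index.*

**Proof** Define
$$V_k=\langle\xi^k,\eta^k\rangle-\tfrac12\|\xi^k\|^2,\qquad J_k=\tfrac12\langle\Gamma_k\xi^k,(I-\Gamma_k)\xi^k\rangle.$$
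We have the identity
$$V_{k+1}-V_k=\langle\xi^{k+1},\eta^{k+1}-\eta^k\rangle+\langle\xi^{k+1}-\xi^k,\psi^k\rangle-\tfrac12\|\xi^{k+1}-\xi^k\|^2.$$
Since $c_k\langle g^{k+1},\xi^{k+1}\rangle=h_kP_{k+1}$, it follows from (17) that

$$V_{k+1}-V_k=h_k\{\|\psi^k\|^2-P_{k+1}+o(1)\}+O(n_k).\tag{21}$$

The matrices $\Gamma_k-\Gamma_k^T$ and $(\Gamma_{k+1}-\Gamma_k)/h_k$ are $o(1/\tau)$, while $\xi^k$ and $\psi^k$ are $O(\sqrt\tau)$. Hence (17) also gives

$$J_{k+1}-J_k=h_k\{\langle\Gamma_k\psi^k,(I-\Gamma_k)\xi^k\rangle+o(1)\}+O(n_k).\tag{22}$$

Let $3\alpha>0$ be the least eigenvalue of $\Gamma_\infty$, so that $\langle\Gamma_kv,v\rangle\ge2\alpha\|v\|^2$ for all $v$ and all large $k$. Set $E_k=K_k+J_k+\alpha V_k$. We combine (19), (21) and (22), using $\pi^k=\psi^k+(I-\Gamma_k)\xi^k$. This gives
$$E_{k+1}-E_k\le h_k\{e_{k+1}-\alpha P_{k+1}-\alpha\|\psi^k\|^2+o(1)\}+O(n_k).$$
Since $U_{k+1}=O(\tau)$, Lemma 6(i) applies. With (13) it yields, for large $k$,

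$$E_{k+1}-E_k\le-\frac\alpha2h_k\big(U_{k+1}+\|\psi^k\|^2\big)+o(h_k)+O(n_k).\tag{23}$$

It remains to bound $E_k$ from below. With $N_k=\Gamma_k-\alpha I$,
$$E_k=U_k+\tfrac12\|\eta^k\|^2-\langle N_k\xi^k,\eta^k\rangle+\tfrac12\langle N_k\xi^k,\xi^k\rangle.$$
The limit $N$ of $N_k$ is symmetric with eigenvalues in $(0,1)$. The limiting quadratic form is
$$\tfrac12\langle N(\eta-\xi),\eta-\xi\rangle+\tfrac12\langle(I-N)\eta,\eta\rangle,$$
which is positive definite in $(\xi,\eta)$. Thus $E_k\ge0$ for large $k$, and summing (23) proves the claim. ∎

**Proposition 3** *We have $K_k\to0$. Consequently $\zeta^k$, $\pi^k$ and $\psi^k$ tend to zero.*

**Proof** We first show that a small energy can increase only very slowly. By (16), (17) and $\ddot B=O(1/t)$,
$$B(t_{k+1})(\zeta^{k+1}-\zeta^k)=\delta^{k+1}-\delta^k-\big(B(t_{k+1})-B(t_k)\big)\zeta^k=c_k\pi^k+c_k^2r^k+o(1).$$
Strong convexity of $\varphi$ and (15) give $\|r^k\|\le C\sqrt{U_k}+o(1)$. If $U_k\le1$, then $\|\zeta^k\|\le C\sqrt{U_k}$ by (12). Since $B^{-1}$ is bounded, there is a constant $\kappa\in(0,1)$ such that, for large $k$, the inequality $K_k\le\kappa$ implies $\|\zeta^k\|\le\frac12$ and $\|\zeta^{k+1}\|\le\frac12$.

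In that case $e_{k+1}=o(1/\tau)$ by Lemma 6(ii), and $\psi^k=\pi^k+O(\tau^{-1/2})$ by (16). The expression in braces in (19) is then at most
$$o(1/\tau)-2\alpha\|\pi^k\|^2+C\tau^{-1/2}\|\pi^k\|\le C/\tau.$$
Hence the truncated energy $\bar K_k=\min\{K_k,\kappa\}$ satisfies

$$\bar K_{k+1}\le\bar K_k+\frac C{k\log k}+Cn_k\tag{24}$$

for all large $k$. (When $K_k>\kappa$, this is trivial.)

Next, $\bar K_k\le C(U_k+\|\psi^k\|^2)$. This is clear if $U_k>1$, and otherwise it follows from (16) and $\|\zeta^k\|\le C\sqrt{U_k}$. Fix $\beta\in(0,1)$. The sum of $1/j$ over $k^\beta\le j\le k$ is asymptotic to $(1-\beta)\log k$. By Proposition 2, there are therefore indices $j_k\in[k^\beta,k]$ with $\bar K_{j_k}\to0$. Summing (24) from $j_k$ to $k-1$ gives
$$\limsup_{k\to\infty}\bar K_k\le C\log(1/\beta),$$
with $C$ independent of $\beta$. Letting $\beta\to1$ proves $K_k\to0$. The last assertion follows from (12) and (16). ∎

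It remains to locate the limits of the path.

**Proposition 4** *We have $\bar x\in\operatorname{ri}X^*$ and $d\in\operatorname{ri}R$. If Slater's condition fails, then $d\ne0$. If it holds, then $u(t)/t$ and $\dot u(t)$ converge to a point $\bar y\in\operatorname{ri}Y^*$.*

**Proof** A point of a convex set lies in its relative interior if every segment of the set that ends at this point can be prolonged within the set [19, Theorem 6.4].

Let $z\in X^*$. The last term of (8) vanishes, so $\|z-x(t)\|_{x(t)}<\lambda$ for a constant $\lambda$. By (S2), $x(t)+(x(t)-z)/\lambda\in S$. In the limit, $\bar x+(\bar x-z)/\lambda\in X^*$. Thus $\bar x\in\operatorname{ri}X^*$.

Denote the right side of (8) by $G(t,z)$. It is nonnegative for $z\in\bar S$, and dividing it by $t\sqrt\tau$ shows that $d\in R$. If $\langle v,\cdot\rangle\ge0$ on $\bar S$, then Lemma 1(ii) and (8) give

$$\langle v,z-x(t)\rangle\le\langle v,x(t)\rangle\,G(t,z)\qquad(z\in\bar S).\tag{25}$$

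Let $d'\in R$ and $v=A^Td'$. By (9), $\langle v,x(t)\rangle\le\lambda/(t\sqrt\tau)$ for some $\lambda>1$. Letting $t\to\infty$ in (25) gives $\langle d',Az\rangle\le\lambda\langle d,Az\rangle$ for all $z\in\bar S$. Hence $d+(d-d')/(\lambda-1)\in R$, and $d\in\operatorname{ri}R$. The cone $R$ contains no line, because $AS$ is open. Therefore $d\neq0$ whenever $R\ne\{0\}$.

Now let $z_0\in S$ satisfy $Az_0=0$. The inequality $G(t,z)\ge0$ on a ball around $z_0$ gives $A^Tu(t)=O(t)$, and hence $u(t)=O(t)$. By Lemma 2, $u(t)/t$ and $\dot u(t)$ have a common limit $\bar y$. Dividing $G(t,z)\ge0$ by $t$ shows that $\bar y\in Y^*$.

Finally, let $y\in Y^*$ and $v=q+A^Ty$. By Lemma 4, $\langle v,x(t)\rangle\le\lambda/t$ for some $\lambda>1$. Then (25) yields $\langle q+A^Ty,z\rangle\le\lambda\langle q+A^T\bar y,z\rangle$ for all $z\in\bar S$. Hence $\bar y+(\bar y-y)/(\lambda-1)\in Y^*$, and $\bar y\in\operatorname{ri}Y^*$. ∎

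We can now state the main result, in the original variables of (P).

**Theorem 1** *Suppose that (A1)–(A3) hold, and let $\{(x^k,y^k)\}$ be generated by the BPCPMM.*

*(a) The sequence $\{x^k\}$ converges to a point $\bar x\in\operatorname{ri}X^*$.*

*(b) If Slater's condition holds, then $\{y^k\}$ converges to a point $\bar y\in\operatorname{ri}Y^*$. Moreover, $\|x^k-x_c(t_k)\|_{x_c(t_k)}\to0$, where $t_k=\sum_{j<k}c_j$ and*
$$x_c(t)=\arg\min\{t\langle q,x\rangle+D_\varphi(x,x^0)\mid Ax=b\}$$
*is the central path.*

*(c) If Slater's condition fails, then $y^k/\sqrt{\log k}$ converges to a nonzero point $d\in\operatorname{ri}R$.*

*(d) These limits do not depend on $y^0$, on the step sizes, or on the errors made in Step 2.*

*(e) Let $v^*$ be the optimal value of (P). Then $0\le L(x^k,y^*)-v^*=O(1/k)$. The averages $\tilde x^k=(t_{2k}-t_k)^{-1}\sum_{j=k}^{2k-1}c_jx^{j+1}$ satisfy*
$$\|A\tilde x^k-b\|=o(1/k),\qquad|\langle q,\tilde x^k\rangle-v^*|=O(1/k).$$

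**Proof** We keep the normalization (4). By Proposition 3, $\|\theta^k-\theta(t_k)\|^*_{x(t_k)}=\|\zeta^k\|\to0$. Hence (S2), (S3) and (3) give

$$\|x^k-x(t_k)\|_{x(t_k)}\to0.\tag{26}$$

Since $\nabla^2\varphi\succeq\sigma I$, part (a) follows from Proposition 4. By (11) and Proposition 3,
$$y^k=\dot u(t_k)+\pi^k+\Gamma_kB(t_k)\zeta^k/t_k=\dot u(t_k)+o\big(1+\|u(t_k)\|/t_k\big).$$
Together with (9) and Proposition 4, this proves (c) and the first assertion of (b). Part (d) holds because the definition of the path involves none of the quantities listed there.

Under Slater's condition, $B=O(t)$ and $r(t)=O(1/(t\tau))$, so $B^Tr\to0$. By (12), the function
$$\zeta\mapsto U(t,\zeta)-\langle B^Tr,\zeta\rangle=\varphi^*(\theta(t)-A^TB\zeta)-\varphi^*(\theta(t))$$
has, for large $t$, a minimizer $\zeta_c(t)$, and $\zeta_c(t)\to0$. The point $\nabla\varphi^*(\theta(t)-A^TB\zeta_c(t))$ is feasible and satisfies the optimality conditions that define $x_c(t)$. Thus $\|x_c(t)-x(t)\|_{x(t)}\to0$ by (S2) and (S3). With (26) and the comparison of norms in (S2), this completes (b).

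By Lemma 1(ii), (26) and Lemma 4,
$$0\le\langle q,x^k\rangle\le(1+o(1))\langle q,x(t_k)\rangle=O(1/k).$$
This is the first assertion of (e). Next, write $y^k=\dot u(t_k)+\xi^k+\psi^k$. We have $\psi^k\to0$, hence $\xi^{2k}-\xi^k\to0$ by (17) and Lemma 3. Also $\dot u(t_{2k})-\dot u(t_k)\to0$ by (9). Step 3 then gives
$$A\tilde x^k-b=\frac{y^{2k}-y^k}{t_{2k}-t_k}=o(1/k).$$
In the original variables, $\langle q,\tilde x^k\rangle=L(\tilde x^k,y^*)-\langle y^*,A\tilde x^k-b\rangle$, and the last estimate follows. ∎

Self-concordance alone does not make the multipliers converge, as the following example shows.

**Example 1** Consider the problem of minimizing $x_1+x_2$ subject to $x_1-x_2=0$ and $x\ge0$. It satisfies (A1) and Slater's condition. Let
$$F(x)=f(x_1)-\log x_2,\qquad f(s)=-2\log s+\rho\sin(\log s),$$
with a small $\rho>0$. The quantities $sf'$, $s^2f''$ and $s^3f'''$ equal $-2$, $2$ and $-4$ up to $O(\rho)$. So $F$ is a self-concordant barrier, but it is not definable. Take $\mu>0$ and $a_k=0$, and suppose that $y^k\to\bar y$.

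Then $r^k=x_1^k-x_2^k\to0$ and $-\theta^k/t_k\to(1+\bar y,1-\bar y)$. One of these two limits is positive, so one coordinate of $x^k$ tends to zero, and hence both do. From $\theta^k=\nabla\varphi(x^k)$ we get
$$-x_1^k\theta_1^k=2-\rho\cos(\log x_1^k)+o(1),\qquad-x_2^k\theta_2^k=1+o(1).$$
In particular $|\bar y|\le1$. If $\bar y=\pm1$, then $t_kr^k\to\mp\infty$. If $|\bar y|<1$, then for some constants $\beta$ and $\beta'$,
$$(1+\bar y)\,t_kr^k=\beta'-\rho\cos(\log t_k-\beta)+O(\rho^2)+o(1),$$
with an absolute constant in $O(\rho^2)$.

In either case, $t_kr^k$ keeps one sign and stays away from zero while $\log t_k$ runs through infinitely many disjoint intervals of length one. Since $y^k-y^{k-1}=c_{k-1}r^k$, the sequence $\{y^k\}$ is not Cauchy, a contradiction. So the multipliers fail to converge from every initial point.

## 5 Conclusion

For problem (P), the Bregman function in the decomposition method of Kyono and Fukushima can be replaced by any definable self-concordant barrier. Whenever a saddle point exists, the method selects a relative interior solution, as an interior point method does. Its multipliers either converge to a relative interior multiplier or reveal a facial reduction direction.

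The estimates are asymptotic, with constants that depend on the problem, and we have not obtained a rate for the residual $\|Ax^k-b\|$ of the last iterate. Nonlinear objectives are covered only through barriers for their epigraphs. It remains open whether the theorem holds when a nonlinear objective is kept in the subproblems, and what happens when no Lagrange multiplier exists.
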